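# The exact price of an unknown class prior in positive-unlabelled classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positive-unlabelled learning; Universal consistency; Unknown class prior; F1-score

## Abstract

A positive-unlabelled (PU) classifier can be universally consistent when the class prior $\pi$ is supplied, but PU data do not identify $\pi$. We determine what can be guaranteed without the prior and without an identifiability assumption, when the labelled instances are an unbiased sample of the positive class and predictions may be randomised. We treat the error rate relative to $\pi$, on distributions with Bayes risk $R^*<\pi$, and the F1-score, on all distributions. In both cases, one explicit inequality characterises the continuous monotone guarantees, expressed through the optimal value, that a single rule can attain asymptotically.

For the error rate, the best approximation factor is $(5+4\sqrt2)/7\approx1.522$. An explicit convex objective has limiting excess risk at most $(\sqrt\pi-\sqrt{\pi-R^*})^2\approx (R^*)^2/(4\pi)$, and the constant $1/4$ is optimal. For the F1-score with optimum $F^*$, one can guarantee $0.7(F^*)^\gamma$, where $\gamma$ is the golden ratio, and no smaller exponent is possible. Requiring consistency under the usual irreducibility assumption worsens these three constants to exactly $3$, $1/2$ and $2$. We also give finite-sample bounds for VC classes.

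## 1. Introduction

In positive-unlabelled (PU) learning, a classifier is trained from a sample of positive instances and a sample of the whole population [2]. The standard risk estimators [3,4] need one further input, the class prior $\pi$.

Wang, Zhu and Xue [1] proposed UC-PUAL, a kernel classifier designed to approach the Bayes risk on every distribution when $\pi$ is given. They tune it by the prior-free PUF-score and assess it by the F1-score. Their paper ends with two goals: a consistent objective that does not need $\pi$, and a framework that serves PU classifiers in general.

The first goal cannot be met literally, because distributions with different priors and different Bayes classifiers can generate identical PU data [5,6]. There have been two main responses. One restricts the distribution until $\pi$ is identifiable, usually by assuming irreducibility [6–9], which cannot be checked from PU data. The other accepts an approximation. Here the best result that we know is that of Mansouri and Ben-David [13], who attain $\max\{\pi,1-\pi\}/\min\{\pi,1-\pi\}$ times the smallest error in a VC class. This factor is unbounded as positives become rare.

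We therefore ask how close a prior-free rule can come to universal consistency. Our contributions are as follows.

Firstly, we give a necessary and sufficient condition for a continuous monotone guarantee to be achievable by a prior-free rule with randomised predictions (Theorem 1). It covers the F1-score on all distributions, and the error rate whenever the Bayes classifier beats the all-negative classifier. One algorithm attains any prescribed achievable guarantee, with a finite-sample version for VC classes (Theorem 2).

Secondly, we derive sharp consequences: the factor $(5+4\sqrt2)/7$, a second-order excess risk with constant $1/4$, and the golden-ratio exponent for the F1-score (Corollaries 1 and 2). The error guarantees can be obtained on top of any PU classifier that is universally consistent given the prior (Corollary 3).

Thirdly, we find the exact worst-case cost of insisting on consistency under irreducibility (Theorem 3). Every rule with that property is suboptimal in the worst case.

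Finally, we determine the sharp second-order price when a list of $k$ classifiers may be returned (Theorem 4).

## 2. Related work

### 2.1. Methods that use or identify the prior

The methods uPU [3], nnPU [4] and UC-PUAL [1] take $\pi$ as an input. It can be estimated under separability, anchor-set or irreducibility conditions [6–9], or under structural models for the density ratio [10]. The variational method of [15] avoids an explicit estimate, but its analysis also assumes a purely positive region.

### 2.2. Methods that do not identify the prior

No prior is needed when a VC class contains a perfect classifier [14], or when the target is the balanced error or the AUC [12]. Ranking criteria have also been used for PU model selection [16].

For the ordinary error rate, the factor of [13] comes with a matching lower bound over all distributions. Our results show that it can be replaced by an absolute constant as soon as the class beats the all-negative classifier. The factor of [13] is smaller than $1.522$ for nearly balanced classes, and it also covers the case that we exclude.

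We borrow several ideas. Our upper confidence bound for the prior is that of Blanchard, Lee and Scott [6]. Mixing classifiers on the ROC convex hull is due to [17], and viewing a classifier as a line in an unknown parameter is the idea of cost curves [18]. Randomising to reduce regret under partial identification is familiar from Manski [19]. Dist-PU [20] penalises a mismatch between the predicted positive rate and a known prior.

### 2.3. Detail of three closely related methods

Let $(X,Y)$ take values in $\mathbb R^m\times\{-1,1\}$, with $\pi=\Pr[Y=1]\in(0,1)$. Let $P$ be the law of $X$ given $Y=1$, and let $U$ be the law of $X$. We observe independent i.i.d. samples of sizes $n_p$ from $P$ and $n_u$ from $U$, and put $n=\min\{n_p,n_u\}$.

A triple $(P,U,\pi)$ arises from a joint distribution exactly when $\pi P\le U$. In particular, the prior can always be lowered without changing the law of the data.

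A classifier is a Borel map $h:\mathbb R^m\to[0,1]$, which predicts $+1$ with probability $h(x)$. Its recall and positive rate are $r(h)=\int h\,dP$ and $u(h)=\int h\,dU$. They satisfy $\pi r\le u$, and we write $\hat r,\hat u$ for their empirical versions. The error rate and F1-score are

$$R=\pi+u-2\pi r,\qquad F=\frac{2\pi r}{\pi+u},\tag{1}$$

with optimal values $R^*$ and $F^*$.

#### 2.3.1. uPU and UC-PUAL [1,3]

These methods minimise empirical surrogate versions of $R$ in Eq. (1), with $\pi$ given.

#### 2.3.2. The maximal prior [6]

A distribution is *irreducible* if $\operatorname{ess\,sup}_x\Pr[Y=1\mid X=x]=1$. Equivalently, $\pi$ is the largest prior compatible with $(P,U)$. The plug-in approach estimates this largest prior and treats it as the true one.

#### 2.3.3. The PUF-score [11]

Lee and Liu proposed maximising $r^2/u$, which is proportional to recall times precision and does not involve $\pi$. This is the tuning criterion of [1].

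## 3. Methodology

### 3.1. Losses and prices

A switch $\kappa\in\{0,1\}$ lets us treat both criteria together. Define

$$L_t(r,u)=\frac{1-2r+tu}{\kappa+(1-\kappa)r},\qquad L(h)=L_{1/\pi}(r(h),u(h)),\tag{2}$$

with $1/0=\infty$. Then

$$L=R/\pi\quad\text{if }\kappa=1,\qquad\qquad L=2/F-2\quad\text{if }\kappa=0.$$

In both cases $L_t$ decreases in $r$ and increases in $u$. Let $L^*=\inf_hL(h)$. The infimum is the same over $\{0,1\}$-valued classifiers, since every classifier is a mixture of its level sets and $L$ is a ratio of affine functions.

**Definition 1.** A *price* is a continuous function $d:[0,1/\kappa)\to[0,\infty)$ such that $g(\varepsilon)=\varepsilon+d(\varepsilon)$ is non-decreasing. It is *achievable* if some rule $\hat h_n$, given only the two samples, satisfies

$$\Pr\big[L(\hat h_n)\le L^*+d(L^*)+\zeta\big]\to1\qquad(n\to\infty)$$

for every $\zeta>0$ and every distribution with $\kappa L^*<1$.

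Universal consistency would give $d\equiv0$.

The condition $\kappa L^*<1$ excludes nothing for the F1-score. For the error rate it says $R^*<\pi$, and this exclusion is unavoidable. Suppose that a rule attains $R\le(1-c)\pi$ on one distribution, with $c>0$. Then $u\ge c\pi$. Lowering the prior towards zero leaves the data unchanged, makes $L^*=1$, and sends the loss of the rule to infinity.

### 3.2. A prior-free classifier

#### 3.2.1. Objective function

Let $\mathcal H$ be a countable class of $\{0,1\}$-valued classifiers and let $\delta>0$. Form the finite set of pessimistic rates

$$K=\{(\hat r(h)-\delta,\ \hat u(h)+\delta):h\in\mathcal H,\ \hat r(h)>\delta\}.$$

Put

$$t_0=\max_{(r,u)\in K}\frac ru,\qquad \varphi(t)=\min_{p\in K}L_t(p),\qquad T=\{t\ge t_0:\kappa\varphi(t)<1\}.\tag{3}$$

The set $T$ consists of the candidate values of $1/\pi$. For a price $d$, our objective is

$$\min_{p\in\operatorname{conv}K}\ \sup_{t\in T}\ \big[L_t(p)-g(\varphi(t))\big].\tag{4}$$

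For the error rate there is also a simple explicit objective. With $\bar\pi=1/t_0$, it is

$$\min_{(r,u)\in\operatorname{conv}K}\ \ \bar\pi+u-2\bar\pi r+\frac{(u-\bar\pi)_+^2}{2\bar\pi}.\tag{5}$$

This is the uPU risk at the largest candidate prior, plus a penalty for predicting positive too often. The number $\bar\pi$ need not converge to $\pi$.

#### 3.2.2. Algorithm

> **Algorithm 1.** Prior-free PU classification
>
> **Input:** the two samples, $\mathcal H$, $\delta$ and a price $d$.
>
> 1. Compute $K$, $t_0$, $\varphi$ and $T$. If $K$ or $T$ is empty, return $h\equiv0$.
> 2. Find a minimiser $p$ of Eq. (4).
> 3. Write $p$ as a convex combination of points of $K$.
>
> **Output:** the same convex combination of corresponding members of $\mathcal H$.

Once $K$ is formed, all computations take place in the plane.

### 3.3. Universal guarantees

#### 3.3.1. Characterisation

**Theorem 1.** *Let $\kappa\in\{0,1\}$. A price $d$ is achievable if and only if, for all $0<a<b<1/\kappa$,*

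$$\Big(\sqrt{(1+a)\,d(a)}+\sqrt{(1-\kappa b)\,d(b)}\Big)^2\ \ge\ (b-a)\Big[(1+\kappa)a+\kappa\big(d(a)-d(b)\big)\Big].\tag{6}$$

*The condition is already necessary for distributions on three feature points. For $\kappa=1$, it remains necessary if the prior is known to lie in $[\pi_1/2,\pi_1]$, for any fixed $\pi_1\le1/2$.*

Sufficiency follows from a finite-sample result. Write $L_{\mathcal H}=\inf_{h\in\mathcal H}L(h)$. Let $\mathcal E$ be the event that $|\hat r-r|\le\delta$ and $|\hat u-u|\le\delta$ throughout $\mathcal H$. If $\mathcal H$ has VC dimension $V$, the VC inequality [21] gives $\Pr[\mathcal E]\ge1-\beta$ for

$$\delta=C_0\sqrt{\frac{V+\log(2/\beta)}{n}},\tag{7}$$

where $C_0$ is an absolute constant.

**Theorem 2.** *Let the price $d$ satisfy Eq. (6). On $\mathcal E$, the output $\hat h$ of Algorithm 1 satisfies the following.*

*(a) If $\kappa=1$ and $L_{\mathcal H}+6\delta/\pi<1$, then $L(\hat h)\le g(L_{\mathcal H}+6\delta/\pi)$.*

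*(b) If $\kappa=0$ and $4\delta(1+L_{\mathcal H})<1$, then $L(\hat h)\le g\big(L_{\mathcal H}+12(1+L_{\mathcal H})^2\delta/\pi\big)$.*

#### 3.3.2. Sharp consequences

**Corollary 1 (error rate).** *Let $\kappa=1$, and consider distributions with $R^*<\pi$.*

*(a) With Eq. (5) in place of Eq. (4), Theorem 2(a) holds for $d(\varepsilon)=(1-\sqrt{1-\varepsilon})^2$. This price is achievable, which gives*

$$R(\hat h_n)\le R^*+\big(\sqrt\pi-\sqrt{\pi-R^*}\big)^2+o_P(1).$$

*It satisfies $d(\varepsilon)\sim\varepsilon^2/4$ at zero, and every achievable price has $\limsup_{\varepsilon\to0}d(\varepsilon)/\varepsilon^2\ge1/4$.*

*(b) A prior-free rule with $R(\hat h_n)\le CR^*+o_P(1)$ on all these distributions exists if and only if $C\ge(5+4\sqrt2)/7$.*

**Corollary 2 (F1-score).** *Let $\kappa=0$ and $\gamma=(1+\sqrt5)/2$.*

*(a) The price $\varepsilon^2/8$ is achievable, and every achievable price has $\limsup_{\varepsilon\to0}d(\varepsilon)/\varepsilon^2\ge1/8$.*

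*(b) Some prior-free rule satisfies $F(\hat h_n)\ge0.7(F^*)^\gamma-o_P(1)$ on every distribution. If $\alpha<\gamma$ and $c>0$, no prior-free rule satisfies $F(\hat h_n)\ge c(F^*)^\alpha-o_P(1)$ on every distribution.*

The next corollary addresses the second goal of [1]. It removes the prior from an existing classifier without changing how that classifier is trained.

**Corollary 3.** *Take any PU rule with $\{0,1\}$-valued output that is universally consistent for the error rate when given the prior. Train it on half of each sample with every prior $j2^{-s}$, $0<j<2^s$, where $s=\lfloor\log_2n\rfloor$. Let $\mathcal H$ consist of these fits. Algorithm 1, run on the other halves with $\beta=1/n$ in Eq. (7), then attains any prescribed achievable price for $\kappa=1$.*

### 3.4. The cost of consistency under irreducibility

Define

$$d_{\rm irr}(\varepsilon)=\begin{cases}2(1-\sqrt{1-\varepsilon})^2,&\kappa=1,\\ \varepsilon^2/4,&\kappa=0.\end{cases}$$

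**Theorem 3.** *A price $d$ is achievable by a rule that also satisfies $L(\hat h_n)\to L^*$ in probability on every irreducible distribution if and only if $d\ge d_{\rm irr}$.*

The price $d_{\rm irr}$ is exactly twice the prices in Corollaries 1(a) and 2(a). No better estimator of the maximal prior can close this gap.

### 3.5. Lists of classifiers

Call a price *$k$-achievable* if Definition 1 holds for the best of $k$ classifiers returned by the rule.

**Theorem 4.** *Let $c_k=(1+\kappa)/(4k(k+1))$. The price $c_k\varepsilon^2/(1-\kappa\varepsilon)$ is $k$-achievable. Every $k$-achievable price satisfies $\limsup_{\varepsilon\to0}d(\varepsilon)/\varepsilon^2\ge c_k$.*

All proofs are in the Appendix.

## 4. Comparison of methods

We compare the methods by their exact worst cases and report no experiments. It remains to evaluate the PUF-score.

**Proposition 1.** *Suppose that $L(h)=\varepsilon<1/\kappa$ and that the population PUF-score of $h'$ is at least that of $h$. Then $L(h')\le\varepsilon+\varepsilon^2/(1-\varepsilon)$ for $\kappa=1$, and $L(h')\le\varepsilon+\varepsilon^2/4$ for $\kappa=0$. Both bounds can hold with equality.*

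**Table 1.** Worst-case behaviour without the prior. The error columns assume $R^*<\pi$. Entries in the last row may be attained by different rules.

| Method | Error: price near $0$ | Error: factor | F1: price near $0$ | F1: exponent |
|---|---|---|---|---|
| Selection by PUF-score | $\varepsilon^2$ | $\infty$ | $\varepsilon^2/4$ | $2$ |
| Best rule consistent under irreducibility | $\varepsilon^2/2$ | $3$ | $\varepsilon^2/4$ | $2$ |
| Best prior-free rule | $\varepsilon^2/4$ | $1.522\ldots$ | $\varepsilon^2/8$ | $1.618\ldots$ |

For example, let $\pi=0.1$ and $R^*=0.02$. The factor of [13] bounds the limiting error by $0.18$. The bounds for the PUF-score, the plug-in rule and Eq. (5) are about $0.0250$, $0.0222$ and $0.0211$, respectively.

## 5. Conclusion and future work

We have characterised the continuous monotone guarantees, in terms of $R^*/\pi$ or $F^*$, that survive when the class prior is neither known nor identifiable. When the classes can be separated well, the missing prior costs only a second-order term. For the F1-score on hard problems, its cost is governed by the golden ratio.

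Our analysis assumes unbiased sampling of positives and uses randomised predictions. Finding the analogue of Eq. (6) under selection bias, or for several classes, is a natural next step.

## Appendix. Proofs

### A.1. Step 1: Two candidate priors

In Steps 1 and 2, $K$ is any non-empty finite subset of $(0,1]\times(0,\infty)$, and $t_0,\varphi,T$ are as in Eq. (3). Put

$$D=\kappa+(1-\kappa)r,\qquad x=\frac{1-r}{D},\qquad y=\frac uD.$$

This change of coordinates is affine for $\kappa=1$ and projective for $\kappa=0$. It maps segments to segments, so it maps $\operatorname{conv}K$ onto a convex polygon $Q$. Since $r/D=1-\kappa x$,

$$L_t=(1+\kappa)x-1+ty=x+\big[ty-(1-\kappa x)\big].\tag{A.1}$$

Thus each point defines a line in $t$ with slope $y>0$, and $\varphi$ is strictly increasing. For $t\ge t_0$ the bracket is non-negative, so $L_t\ge x\ge0$. Multiplying all values of $u$ by a positive constant, and dividing $t$ by it, leaves every loss unchanged.

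For $0<a\le z<b<1/\kappa$, define

$$\Omega=1+\frac{(1+\kappa)a}{1-\kappa z},\qquad A_0=(\Omega-1)(b-z),\qquad B_0=(1-1/\Omega)(z-a).$$

**Lemma 1.** *Eq. (6) holds at $(a,b)$ if and only if $d(a)/B_0+d(b)/A_0\ge1$ for all $z\in(a,b)$.*

*Proof.* Substitution gives

$$(1+\kappa)a\left[\frac{d(a)}{B_0}+\frac{d(b)}{A_0}\right]=\frac{(1+a)d(a)}{z-a}+\frac{(1-\kappa b)d(b)}{b-z}+\kappa\big(d(b)-d(a)\big).$$

Now use the following identity, valid for $M,N\ge0$:

$$\inf_{a<z<b}\Big(\frac M{z-a}+\frac N{b-z}\Big)=\frac{(\sqrt M+\sqrt N)^2}{b-a}.\qquad\square\tag{A.2}$$

Take $t_1<t_2$ in $T$, and let $p_i\in K$ minimise $L_{t_i}$. Write

$$a=\varphi(t_1),\qquad b=\varphi(t_2),\qquad A=L_{t_2}(p_1)-b,\qquad B=L_{t_1}(p_2)-a.$$

The numbers $A,B\ge0$ are the regrets from optimising for the wrong prior.

**Lemma 2.** *If $A>0$, then $\omega=y_1/y_2>1$, the two lines cross at a height $z\in[a,b)$, and*

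$$A=(\omega-1)(b-z),\qquad B=(1-1/\omega)(z-a).\tag{A.3}$$

*Moreover, $a>0$ and $\omega\le\Omega$. Hence $A\le A_0$ and $B\le B_0$.*

*Proof.* Rescale so that $t_1=1$. The affine function $L_t(p_1)-L_t(p_2)$ equals $-B$ at $1$ and $A$ at $t_2$. So $y_1>y_2$, and the lines cross at some $\bar t\in[1,t_2)$, at the height

$$z=a+y_1(\bar t-1)=b-y_2(t_2-\bar t).$$

Eq. (A.3) follows from $B=(y_1-y_2)(\bar t-1)$ and $A=(y_1-y_2)(t_2-\bar t)$.

By Eq. (A.1), $x_1\ge0$ gives $y_1\le1+a$. Also $x_2\le a+B$, so

$$y_2\ge1-\kappa x_2\ge1-\kappa(a+B).$$

Since $a+B=z-(z-a)/\omega$, we obtain

$$1+a\ge\omega y_2\ge\omega(1-\kappa z)+\kappa(z-a).$$

This rearranges to $\omega\le1+(1+\kappa)a/(1-\kappa z)$, which also forces $a>0$. $\square$

In the coordinates $(x,y)$, the point $(1-\lambda)p_1+\lambda p_2$ has regret $\lambda B$ at $t_1$ and $(1-\lambda)A$ at $t_2$. When $A,B>0$, some $\lambda\in[0,1]$ keeps these within $d(a)$ and $d(b)$ exactly when

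$$d(a)/B+d(b)/A\ge1.\tag{A.4}$$

### A.2. Step 2: All candidate priors at once

Call $p\in\operatorname{conv}K$ *good* if $L_t(p)\le g(\varphi(t))$ for every $t\in T$.

**Lemma 3.** *If Eq. (6) holds, a good point exists. Consequently, every minimiser of Eq. (4) is good.*

*Proof.* Let $I$ be the projection of $Q$ on the $y$-axis. For $y\in I$, let $\underline x(y)$ be the least $x$ with $(x,y)\in Q$. This function is convex and continuous. Therefore

$$I_t=\{y\in I:(1+\kappa)\underline x(y)-1+ty\le g(\varphi(t))\}$$

is a non-empty compact interval for each $t\in T$.

Take $t_1<t_2$ in $T$. If $A=0$ or $B=0$, one of $p_1,p_2$ is optimal at both values. Otherwise $a<z<b$, and Lemmas 1 and 2 give Eq. (A.4). In either case some point of $Q$ meets both requirements. Lowering its first coordinate to $\underline x(y)$ preserves them, so $I_{t_1}\cap I_{t_2}\ne\emptyset$.

Pairwise intersecting compact intervals have a common point $y$, and $(\underline x(y),y)$ is then good. The objective in Eq. (4) is lower semicontinuous on a compact set, so its minimum is attained and is at most zero. $\square$

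### A.3. Step 3: Theorem 2 and sufficiency in Theorem 1

This step uses only that the selected point $p$ is good.

Work on $\mathcal E$ and put $t=1/\pi$. The pessimistic rates $(\tilde r,\tilde u)$ of each $h\in\mathcal H$ satisfy

$$r-2\delta\le\tilde r\le r,\qquad u\le\tilde u\le u+2\delta.$$

Hence $\tilde r\le t\tilde u$, so $t\ge t_0$ whenever $K$ is non-empty. Choose $h\in\mathcal H$ with $\ell=L(h)$ close to $L_{\mathcal H}$.

For $\kappa=1$,

$$L_t(\tilde r,\tilde u)\le\ell+4\delta+2\delta t\le\ell+6\delta t<1,$$

and in particular $\tilde r>0$.

For $\kappa=0$, we have $r\ge1/(1+\ell)$ because $tu\ge r$. Thus $r-2\delta\ge1/(2(1+\ell))>0$. Using $1+tu=(\ell+2)r$,

$$L_t(\tilde r,\tilde u)-\ell\le\frac{2\delta(t+\ell+2)}{r-2\delta}\le12(1+\ell)^2\delta t.$$

In both cases $K$ is non-empty and $t\in T$. Letting $\ell\to L_{\mathcal H}$ shows that $\varphi(t)$ is at most the argument of $g$ in Theorem 2.

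The output has recall at least that of $p$, and positive rate at most that of $p$. So $L(\hat h)\le L_t(p)\le g(\varphi(t))$. Since $g$ is non-decreasing, Theorem 2 follows.

For Theorem 1, take nested finite Borel partitions of $\mathbb R^m$ that generate the Borel $\sigma$-field, the $n$th having at most $\sqrt n$ cells. Let $\mathcal H_n$ consist of the indicators of unions of cells. Eq. (7) with $\beta=1/n$ gives $\delta\to0$ and $\Pr[\mathcal E]\to1$.

Every Borel set is approximated in $U$-measure by such unions, and hence in $P$-measure, because $P\le U/\pi$. So $L_{\mathcal H_n}\to L^*$. Theorem 2 and the continuity of $g$ give achievability. $\square$

### A.4. Step 4: Necessity in Theorem 1

Fix $0<a<z<b<1/\kappa$. We construct two indistinguishable distributions for which Lemma 2 is tight. Put

$$w=a+B_0\in(a,z),\qquad\rho=\frac{1-\kappa w}{1+(1-\kappa)w}\in(0,1).$$

Choose $0<\pi_1\le1/(1+a)$. On three feature points, let

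$$P=(\rho,\ 1-\rho,\ 0),\qquad U=\big(\pi_1\rho,\ \pi_1(1+a-\rho),\ 1-\pi_1(1+a)\big).$$

Then $\pi_1P\le U$. We measure $u$ in units of $\pi_1$, so that the prior $\pi_1/t$ has loss $L_t$.

Accepting the first two points gives $p_1=(1,1+a)$. Accepting only the first gives $p_2=(\rho,\rho)$. Their losses are

$$L_t(p_1)=a+(1+a)(t-1),\qquad L_t(p_2)=w+(1-\kappa w)(t-1).$$

Since $w=z-(z-a)/\Omega$, we have $\Omega(1-\kappa w)=1+a$. The slopes therefore have ratio $\Omega$, and the lines cross at height $z$. Define $t_2>1$ by $L_{t_2}(p_2)=b$. The two regrets are then exactly $A_0$ and $B_0$.

For a given recall, $u$ is smallest when the first point is filled before the second and the third is rejected. So every classifier is dominated by a point of the path $0\to p_2\to p_1$. For $\theta\in[0,1]$, the numerator and denominator of $L_t(\theta p)$ are the same convex combination of those of $L_t(p)$ and of the fraction $1/\kappa$. Hence

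$$L_t(\theta p)\ge L_t(p)\quad\text{whenever }\kappa L_t(p)<1.\tag{A.5}$$

It follows that every classifier is dominated, simultaneously at $t=1$ and $t=t_2$, by a point of the segment $[p_2,p_1]$. In particular, $L^*=a$ under the prior $\pi_1$, and $L^*=b$ under the prior $\pi_1/t_2$.

The output of any rule has the same law under these two priors. If the rule achieves $d$, then for every $\zeta>0$ some classifier meets both guarantees up to $\zeta$. By Eq. (A.4),

$$\frac{d(a)+\zeta}{B_0}+\frac{d(b)+\zeta}{A_0}\ge1.$$

Letting $\zeta\to0$ and applying Lemma 1 gives Eq. (6).

For $\kappa=1$, every $\pi_1\le1/2$ is allowed because $a<1$. Also $b=1-(2-t_2)\rho<1$ forces $t_2<2$. So both priors lie in $[\pi_1/2,\pi_1]$. $\square$

### A.5. Proofs of the corollaries

**The second-order lower bounds.** Suppose that $d$ is achievable and $d(\varepsilon)\le(c+o(1))\varepsilon^2$ at zero. Put $b=3a$ in Eq. (6) and let $a\to0$. This gives $16c\ge2(1+\kappa)$, as claimed in Corollaries 1(a) and 2(a).

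**Corollary 1(a).** By Step 3, it suffices to show that a minimiser $p'=(r',u')$ of Eq. (5) is good. Rescale so that $t_0=1$. The objective becomes $1-2r+u+\frac12(u-1)_+^2$. Its gradient at $p'$ is $(-2,\tau)$, where $\tau=\max\{1,u'\}$. So $p'$ minimises $L_\tau$ on $\operatorname{conv}K$.

Let $t\in T$, and let $(r,u)\in K$ attain $\varepsilon=\varphi(t)$. Then

$$L_t(p')-\varepsilon\le(t-\tau)(u'-u)\le(t-\tau)(\tau-u)\le\tfrac14(t-u)^2.$$

The middle inequality holds because either $u'=\tau$, or $u'<\tau=1\le t$.

If $u\ge1$, then

$$|t-u|\le tu-1\le\varepsilon\le2-2\sqrt{1-\varepsilon}.$$

If $u<1$, then $r\le u$ gives $(2-t)u\ge1-\varepsilon>0$. By the AM–GM inequality,

$$0<t-u=2-(2-t)-u\le2-2\sqrt{1-\varepsilon}.$$

In both cases the regret is at most $(1-\sqrt{1-\varepsilon})^2$.

**Corollary 1(b).** A factor $C<1$ is clearly impossible. For $d(\varepsilon)=c\varepsilon$ with $c=C-1\ge0$, Eq. (6) rearranges to

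$$c\Big[a+b+2\sqrt{ab(1+a)(1-b)}\Big]\ge2(1+c)\,a(b-a).$$

The supremum of $a(b-a)/(a+b)$ over $0<a<b<1$ is $3-2\sqrt2$. It is approached at $a=\sqrt2-1$ as $b\to1$, where the square root vanishes. So the condition holds exactly when $c/(1+c)\ge6-4\sqrt2$, that is, when $C\ge(5+4\sqrt2)/7$.

**Corollary 2(a).** For $\kappa=0$, the right side of Eq. (6) is $a(b-a)$. For $d(\varepsilon)=\varepsilon^2/8$, the left side is at least $(a+b)^2/8$. It remains to note that $(a+b)^2-8a(b-a)=(b-3a)^2\ge0$.

**Corollary 2(b).** Take $d(\varepsilon)=0.27\varepsilon^\gamma$. Recall that $1+\gamma=\gamma^2$ and $\gamma^{-2}+\gamma^{-1}=1$. By AM–GM with weights $\gamma^{-2}$ and $\gamma^{-1}$, the left side of Eq. (6) is at least

$$0.27\big(a^{\gamma^2/2}+b^{\gamma/2}\big)^2\ge0.27\,\gamma^{6-2\gamma}ab\ge ab,$$

because $\gamma^{6-2\gamma}>3.75$. So $d$ is achievable. Since $1/F=1+L/2$ and $L^*\le2/F^*$,

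$$\frac1{F(\hat h_n)}\le\frac{1+0.135\cdot2^\gamma}{(F^*)^\gamma}+o_P(1)\le\frac1{0.7(F^*)^\gamma}+o_P(1).$$

Conversely, suppose that $c(F^*)^\alpha$ can be guaranteed with $\alpha<\gamma$. We may assume $\alpha\ge1$. Then $d(\varepsilon)=(2/c)(1+\varepsilon)^\alpha$ is achievable. Put $b=a^\gamma$ and let $a\to\infty$. The left side of Eq. (6) is $O(a^{1+\alpha}+a^{\alpha\gamma})=o(a^{1+\gamma})$. The right side is asymptotic to $a^{1+\gamma}$, a contradiction.

**Corollary 3.** Fix a dyadic $\pi'\in(0,\pi]$. It eventually belongs to the grid, and $(P,U,\pi')$ is a valid distribution. So the fit at $\pi'$ is consistent for that distribution.

By Eq. (1), the risks of any classifier under $\pi$ and $\pi'$ differ by at most $\pi-\pi'$. This fit therefore has true risk at most $R^*+2(\pi-\pi')+o_P(1)$. As $\pi'$ is arbitrary, $L_{\mathcal H}\to L^*$ in probability. The class has VC dimension at most $\log_2n$. Apply Theorem 2 conditionally on the first halves. $\square$

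### A.6. Proof of Theorem 3

The quantity $A_0=(1+\kappa)a(b-z)/(1-\kappa z)$ decreases in $z$. Hence

$$\sup_{0<a\le z<b}A_0=\max_{0<a<b}\frac{(1+\kappa)a(b-a)}{1-\kappa a}=d_{\rm irr}(b).\tag{A.6}$$

The maximum is at $a=b/2$ for $\kappa=0$, and at $a=1-\sqrt{1-b}$ for $\kappa=1$.

*Necessity.* In Step 4, the distribution with prior $\pi_1$ is irreducible, since its first point is purely positive. Consistency there lets us replace $d(a)$ by $0$ in that argument. Thus $d(b)\ge A_0$ for all $a<z<b$. Eq. (A.6) and continuity in $z$ give $d\ge d_{\rm irr}$.

*Sufficiency.* Use the classes $\mathcal H_n$ of Step 3, and select a point $p\in K$ that minimises $L_{t_0}$. If $T$ is non-empty, it contains $t_0$. Lemma 2 with $t_1=t_0$, together with Eq. (A.6), shows that $p$ is good for $d_{\rm irr}$. By Step 3, the rule achieves $d_{\rm irr}$, and hence every larger price.

Now let the distribution be irreducible, and put $t=1/\pi$. For $\zeta\in(0,1)$, let $S$ be the set on which $\Pr[Y=1\mid X]>1-\zeta$. Then $U(S)>0$ and $P(S)/U(S)\ge(1-\zeta)t$. Approximating $S$ in $\mathcal H_n$, and recalling that $t_0\le t$ on $\mathcal E$, shows that $t_0\to t$ in probability.

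On $\mathcal E$ and for large $n$, Eq. (A.1) gives

$$1+L(\hat h_n)\le1+L_t(p)\le\frac t{t_0}\big(1+\varphi(t_0)\big)\le\frac t{t_0}\big(1+\varphi(t)\big).$$

Step 3 gives $\varphi(t)\le L^*+o_P(1)$, so the rule is consistent. $\square$

### A.7. Proof of Theorem 4

We need two preliminary facts. Firstly, for $0\le o_0<\dots<o_k$,

$$\sum_{i=1}^k\frac{(o_{i-1}+o_i)^2}{o_i-o_{i-1}}\ge4k(k+1)\,o_0,\tag{A.7}$$

with equality when $o_i=o_0(2k+1)/(2k+1-2i)$. The case $k=0$ is trivial. By induction, with $v=o_1-o_0$, the sum is at least

$$\frac{4o_0^2}{v}+(2k-1)^2v+4o_0+4k(k-1)o_0.$$

AM–GM gives Eq. (A.7), with equality at $v=2o_0/(2k-1)$.

Secondly, write $q=r/u=(1-\kappa x)/y$. If the line of a point passes through $(\bar t,z)$, then Eq. (A.1) gives $(1+\kappa)q=(1-\kappa z)/y+\kappa\bar t$. So two lines that cross at height $z$, with slope ratio $\omega=y_1/y_2$, satisfy

$$(1-\kappa z)(\omega-1)=(1+\kappa)\,y_1(q_2-q_1).\tag{A.8}$$

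*Upper bound.* Let $d(\varepsilon)=c_k\varepsilon^2/(1-\kappa\varepsilon)$. It suffices to find $k$ points that together meet all the intervals $I_t$. Step 3 then applies to whichever of them lies in $I_{1/\pi}$.

Such points exist unless $k+1$ of the intervals are pairwise disjoint. For finite families, this follows by repeatedly choosing the leftmost right endpoint. The general case follows from the compactness of $I^k$.

Suppose that $s_0<\dots<s_k$ in $T$ give disjoint intervals, and rescale so that $s_0=1$. Let $p_i\in K$ attain $a_i=\varphi(s_i)$. Put $o(\varepsilon)=\varepsilon/(1-\kappa\varepsilon)$ and $o_i=o(a_i)$.

For each consecutive pair, $A,B>0$ and Eq. (A.4) fails. By Eq. (A.3) and $1-1/\omega\le\omega-1$,

$$\frac{d(a_{i-1})}{z-a_{i-1}}+\frac{d(a_i)}{a_i-z}<\omega-1.$$

After multiplication by $1-\kappa z$, the left side becomes

$$c_k\left[\frac{o_{i-1}^2}{o(z)-o_{i-1}}+\frac{o_i^2}{o_i-o(z)}\right].$$

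The slopes $y_i$ decrease, so Eqs. (A.2) and (A.8) give

$$c_k\frac{(o_{i-1}+o_i)^2}{o_i-o_{i-1}}<(1+\kappa)\,y_0(q_i-q_{i-1}).$$

Sum over $i$. Since $q_k\le1$ and $y_0(1-q_0)=a_0-x_0\le o_0$, Eq. (A.7) yields $(1+\kappa)o_0<(1+\kappa)o_0$, a contradiction.

*Lower bound.* Suppose that $\limsup_{\varepsilon\to0}d(\varepsilon)/\varepsilon^2<c'<c<c_k$. For small $\theta>0$, set

$$a_i=\frac{(2k+1)\theta}{2k+1-2i},\qquad z_i=\frac{2a_{i-1}a_i}{a_{i-1}+a_i},\qquad\omega_i=1+c\,\frac{(a_{i-1}+a_i)^2}{a_i-a_{i-1}}.$$

Start with the line $(1+a_0)t-1$. For $i=1,\dots,k$, let line $i$ have slope $y_i=y_{i-1}/\omega_i$ and meet line $i-1$ at height $z_i$. Through Eq. (A.1), these lines define points $p_i=(r_i,u_i)$ with $0=x_0<\dots<x_k=O(\theta)$.

We have $q_0=1/(1+\theta)$. Eq. (A.8) and the equality case of Eq. (A.7) give $q_k-q_0=(c/c_k+o(1))\theta$. So $q_0<\dots<q_k<1$ for small $\theta$.

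Let $s_i$ be the value of $t$ at which line $i$ has height $a_i$, so that $s_0=1$. Because $a_0<z_1<a_1<\dots<z_k<a_k$, line $i$ is the unique lowest line at $s_i$. In the $(u,r)$-plane, the level line $\{L_{s_i}=a_i\}$ has positive slope and passes through $p_i$. The origin and all the other points lie strictly below it. Hence $0,p_k,\dots,p_0$ are the vertices of an increasing concave path, whose slopes are at most $q_k<1$.

Choose $0<\pi_1\le1/(1+\theta)$. Create one feature point for each edge of this path, with $P$-mass equal to its increment in $r$ and $U$-mass equal to $\pi_1$ times its increment in $u$. Put the remaining $U$-mass on one further point. Then $\pi_1P\le U$.

All the values $L_{s_j}(p_i)$ are $O(\theta)$. As in Step 4, Eq. (A.5) therefore shows that every classifier is dominated, at all the $s_j$, by a point of $\operatorname{conv}\{p_0,\dots,p_k\}$. Thus the indistinguishable priors $\pi_1/s_i$ have $L^*=a_i$.

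For consecutive indices, Eq. (A.3) and the choice of $z_i$ give

$$d(a_{i-1})/B+d(a_i)/A\le(1+o(1))\,c'/c<1.$$

Fix a small $\theta$, and then $\zeta>0$ so small that these sums stay below $1$ with $d+\zeta$ in place of $d$. Form the intervals $I_{s_i}$ for $K=\{p_0,\dots,p_k\}$ and the price $d+\zeta$.

Each $I_{s_i}$ contains $y_i$. Over $[y_i,y_{i-1}]$, the graph of $\underline x$ is the segment joining $p_i$ and $p_{i-1}$. So Eq. (A.4) shows that consecutive intervals are disjoint. As the $y_i$ are ordered, all $k+1$ intervals are pairwise disjoint.

No list of $k$ classifiers can therefore meet all $k+1$ guarantees up to $\zeta$. The output has the same law under all these priors, so $d$ is not $k$-achievable. $\square$

### A.8. Proof of Proposition 1

Put $v=u/\pi$ and $J=r^2/v$, which is $\pi$ times the PUF-score. Primes refer to $h'$, so $J'\ge J$.

We first show that $L(h')\le1/J'-1$. For $\kappa=1$, the loss $1-2r'+(r')^2/J'$ is convex in $r'\in[J',1]$, and its endpoint values are $1-J'$ and $1/J'-1$. For $\kappa=0$, the loss is $1/r'+v'/r'-2$. The two fractions are at least $1$ and have product $1/J'$, so their sum is at most $1+1/J'$.

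Next, for $\kappa=1$, we have $r^2-(1-\varepsilon)v=(r-1+\varepsilon)^2\ge0$, so $J\ge1-\varepsilon$. For $\kappa=0$, AM–GM gives $1/J\le(1+\varepsilon/2)^2$. Both bounds follow.

Equality holds for $(r',v')=(1,1/J)$, with $(r,v)=(1-\varepsilon,1-\varepsilon)$ when $\kappa=1$ and $(r,v)=(2/(2+\varepsilon),1)$ when $\kappa=0$. These pairs are realised by nested classifiers on three points, as in Step 4. $\square$
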